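# Cost-sensitive Boosting without Early Stopping: The Right AdaCost Update under Many Irrelevant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaCost puts misclassification costs into the weight updating rule of boosting, as well as into the initial weights. We determine what this achieves for greedy boosting with a small learning rate $\nu$, when each of the $m$ examples carries $p$ irrelevant features. These are independent fair coins, with $m^{1+\sigma}\le p\le e^{o(m)}$. The relevant features, labels and costs may have any joint distribution with costs in $[c_0,1]$, where $c_0>0$. The hypotheses on the relevant features form a rich class of finite VC dimension.

We find the limiting trajectory of the test score. Suppose that each weight starts at the cost $c$ and is multiplied by an extra factor $(p/m)^{2\nu c/m}$ in every round. Then the test cost is asymptotically Bayes optimal simultaneously at all rounds after a burn-in that does not depend on $m$. This includes all rounds after the training cost reaches zero. Up to scaling, no other rule in the family we study has this property. With costs in the initial weights alone, boosting ends at the cost-blind classifier.

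## 1 Introduction

Fan, Stolfo, Zhang and Chan [6] proposed AdaCost for problems such as fraud detection, in which each example has its own misclassification cost. They argued that costly examples should be favored in every round, and that favoring them at the start is not enough. Their theorem bounds the training cost, and does not separate these two options. Nikolaou et al. [11] later examined many cost-sensitive boosters and found no need for AdaCost's updating rule. Indeed, the exponential loss weighted by cost already has the right minimizer.

That argument applies when boosting stops before it begins to memorize the sample. We show that the answer changes afterwards. A weak learner with many irrelevant features can use them to raise the training margin of each example, at a rate proportional to the weight of that example. Costly examples therefore lose weight fastest, and the costs are gradually erased. A cost term in the updating rule can replace exactly what is lost.

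We prove this for small-step greedy boosting, with independent Boolean irrelevant features and costs bounded above and below. Section 2.1 gives the assumptions. In the limit $m\to\infty$ followed by $\nu\to0$, we obtain four results.

1. The test score follows an explicit differential equation, separately at each value of the relevant features (Theorem 1).
2. One choice of the cost adjustment $\beta$ gives the Bayes cost at every round after a fixed burn-in (Theorem 2).
3. Within the family of Figure 1 this choice is unique up to scaling. Even the constant 2 in $(p/m)^{2\nu c/m}$ is forced (Theorem 3).
4. Without $\beta$, boosting eventually minimizes the number of errors and ignores their costs (Theorem 4).

Section 2 describes the algorithm and proves the first three results. Section 3 compares it with AdaBoost and works out an example.

---

- Given: $m$ examples $(x_i,z_i,c_i,y_i)$ with $z_i\in\{-1,+1\}^p$, a learning rate $\nu$, and functions $\omega(c,y)$ and $b(c,y)$.
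- Set $W_0(i)=\omega(c_i,y_i)$, $\ \beta(i)=(p/m)^{2\nu b(c_i,y_i)/m}$ and $f_0=0$.
- For $t=0,1,2,\dots$:
  1. Choose any $h_t\in\mathcal H$ that maximizes $\frac1m\sum_iW_t(i)\,y_ih(x_i,z_i)$. Call the maximum $\Gamma_t$.
  2. Set $\alpha_t=\nu\Gamma_t$ and $f_{t+1}=f_t+\alpha_th_t$.
  3. Update $W_{t+1}(i)=\boxed{\beta(i)}\;W_t(i)\exp\big(-\alpha_ty_ih_t(x_i,z_i)\big)$.
- At round $t$, predict with $\operatorname{sign}f_t$.

**Figure 1:** Cost-adjusted boosting. The recommended choice is $\omega=b=c$.

---

## 2 Cost-adjusted Boosting

### 2.1 Setting and Difference from AdaCost

The examples are independent copies of $(x,z,c,y)$. Neither $c$ nor $y$ is seen at testing. Every statement below assumes the following.

- **(A1)** $(x,c,y)$ has an arbitrary fixed distribution on $\mathcal X\times[c_0,1]\times\{-1,+1\}$. Here $0<c_0<1$ and $\mathcal X$ is a standard Borel space.
- **(A2)** $z$ is uniform on $\{-1,+1\}^p$ and independent of $(x,c,y)$. For a fixed $\sigma>0$, we have $p\ge m^{1+\sigma}$ and $\ln p=o(m)$.
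- **(A3)** $\mathcal H=\mathcal G\cup\{\pm z_1,\dots,\pm z_p\}$. Here $\mathcal G$ is a countable class of measurable $\pm1$-valued functions of $x$, closed under negation and of finite VC dimension. It is *rich*: every bounded measurable function of $x$ is the $L^2$ limit of a uniformly bounded sequence in the span of $\mathcal G$.

For example, take the constants and the signed indicators of half-open rational boxes. They satisfy (A3) for every distribution on $\mathbb R^d$, because their span is dense and closed under clipping.

The functions $\omega$ and $b$ are fixed and measurable, with $0<\omega_0\le\omega\le1$ and $0\le b\le1$. The upper bounds are only a normalization: multiplying both functions by a constant has the same effect as multiplying $\nu$ by it.

Step 3 has the form of the alternative updating rule in [6, Section 2.6]. Since $h_t=\pm1$, it can also be written in the form of AdaCost's main rule, with $\beta_\pm=1\mp(\ln\beta)/\alpha_t$. For $b=c$ these are linear in the cost, as in the experiments of [6]. We differ from [6] in the slope and in taking small gradient steps. The choice $b=0$ is AdaBoost with such steps. Viola and Jones [18] also apply a cost factor in every round, for costs that depend only on the class.

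Earlier consistency results concern the two ends of the run. Zhang and Yu [21] and Bartlett and Traskin [1] require a stopping rule. At the other end, small-step boosting approaches the maximum margin [16]. Stojanovic, Donhauser and Yang [14] prove that the maximum $\ell_1$-margin classifier overfits benignly for Gaussian features and a sparse linear target. Related results for regression appear in [2, 15]. The role of the squared hinge loss in this limit, which we use in Lemma 6, is known from [13, 22].

It is also known that initial weights lose their effect when a classifier fits the whole sample [5, 10], and that changing the loss can restore it [8, 19]. Bressan et al. [4] characterize which cost-sensitive weak learners can be boosted when labels are noiseless. The high-dimensional theory in [23] treats a model whose optimal classifier is linear. We know of no earlier result that gives the Bayes cost uniformly over the rounds, or that determines the updating rule from this requirement.

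**Notation.** Put
$$a=\sqrt{2\ln(p/m)},\qquad \lambda=a/\sqrt m,\qquad \Delta=\nu\lambda^2,\qquad \tau_t=t\Delta .$$
Then $a\to\infty$, $\lambda\to0$ and $W_t=\omega\,e^{\tau_tb-yf_t}$. Let $\eta(x)=P(y=1\mid x)$ and $\bar\eta=\min(\eta,1-\eta)$.

We write $\langle U\rangle$ for the average of $U$ over the sample, and $\langle U,U'\rangle$ for $\langle UU'\rangle$. We write $EU$ for the expectation over a fresh example, and $\|U\|=(EU^2)^{1/2}$. An *ensemble* is a finite combination $f=g+w\cdot z$ with $g$ in the span of $\mathcal G$. Its *length* $|f|_1$ is the sum of its absolute coefficients. Let
$$\Gamma(W)=\max_{h\in\mathcal H}\langle W,yh\rangle,\qquad\text{so that}\qquad |\langle W,yf\rangle|\le\Gamma(W)\,|f|_1 .$$
A bounded function $U(x,c,y)$ is *balanced* if $E[yU\mid x]=0$. "With high probability" (w.h.p.) means with probability tending to 1 as $m\to\infty$, with $\nu$ and all other constants fixed. The symbols $o_P$ and $O_P$ refer to the same limit.

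**Standard tools** [3, 17]. The Rademacher complexity of $\mathcal G$ is $O(m^{-1/2})=o(\lambda)$. That of $\mathcal H$ is $O(\sqrt{\ln p/m})=O(\lambda)$. Consider a loss that is 1-Lipschitz in $f$, and the supremum of its expectation minus its sample average over $|f|_1\le A$. By symmetrization and contraction, the mean of this supremum is at most $2A$ times the Rademacher complexity. If the loss lies in $[0,1]$, the supremum exceeds its mean by $u$ with probability at most $e^{-2mu^2}$ (McDiarmid's inequality).

The same tools give, for each balanced $U$,
$$\Gamma(U)\le O(\lambda)\sup|U|\quad\text{with probability at least }1-m^{-2}. \tag{1}$$
Finally, an $m\times p$ matrix of independent signs has $m$-th singular value at least $\sqrt p/2$ w.h.p.

### 2.2 What Irrelevant Features Can Fit

The first lemma says that the coins can supply margins $\rho$ with length about $\|\rho\|/\lambda$. Such bounds are familiar from random polytopes [9]. We need the sharp constant.

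**Lemma 1** *Let $g(x)$ and $\rho(x,c,y)\ge0$ be bounded, let $U\le yg+\rho$, and let $\varepsilon>0$. W.h.p., every vector $W\ge0$ satisfies*
$$\langle W,U\rangle\le(\|\rho\|+\varepsilon)\,\Gamma(W)/\lambda .$$

**Proof:** Approximate $g$ by $g^\circ$ in the span of $\mathcal G$, and add $|g-g^\circ|$ to $\rho$. Since $\lambda|g^\circ|_1\to0$, it is enough to find $w$ with $y_i\,w\cdot z_i=\rho_i$ for all $i$ and $\lambda\|w\|_1\le\|\rho\|+\varepsilon$. We may assume $\|\rho\|>0$.

Condition on the triples $(x_i,c_i,y_i)$. The columns $u_j=(y_iz_{ij})_{i\le m}$ are independent and uniform. Fix a small $\kappa>0$ and put $\zeta_i=(1-\kappa)\lambda\rho_i/\langle\rho^2\rangle^{1/2}$. Then $\sum\zeta_i^2=(1-\kappa)^2a^2$ and $\max\zeta_i\to0$.

Let $Q$ be the product distribution with density $\Lambda(u)=\prod_i(1+\zeta_iu(i))$. It has mean $\zeta$. Under $Q$, the variable $\ln\Lambda$ has mean $(\frac12+o(1))(1-\kappa)^2a^2$ and variance $O(a^2)$. Put $M=e^{(1-\kappa)a^2/2}=(p/m)^{1-\kappa}$. Chebyshev's inequality gives $q:=Q(\Lambda\le M)\to1$.

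Take $w_j=\Lambda(u_j)\mathbf 1[\Lambda(u_j)\le M]/p$. The sum $\sum w_j$ has mean $q$ and variance at most $M/p\to0$. The vector $\sum w_ju_j$ has total variance at most $mM/p\to0$. Its mean is $q\zeta+e$, where $e_i=\operatorname{Cov}_Q(u(i),\mathbf 1[\Lambda\le M])$. Bessel's inequality gives $\|e\|_2^2\le1-q\to0$.

So the remainder $e'=q\zeta-\sum w_ju_j$ has $\|e'\|_2=o_P(1)$. By the singular value bound, $e'=\sum w_j'u_j$ with $\|w'\|_1\le\sqrt p\,\|w'\|_2\le2\|e'\|_2$. Thus $\zeta$ is a combination of the columns of length $1+o_P(1)$. Rescale, and take $\kappa$ small. ■

Write $\Phi_t=\langle W_t\rangle$ and $s_t=\Gamma_t/\lambda$, so that $\lambda\alpha_t=\Delta s_t$.

**Lemma 2** *Let $\nu\le1/20$. W.h.p., for all $t$ we have $s_t\ge0.9\,\Phi_t$, $\ \Phi_t\le3$, and*
$$\Phi_{t+1}-\Phi_t\le\Delta\big(\langle W_t,b\rangle-(1-6\nu)s_t^2+6\Delta\big), \tag{2}$$
$$\sum_{t'<t}\Delta s_{t'}^2\le2+6\tau_t,\qquad \lambda|f_t|_1\le\sum_{t'<t}\Delta s_{t'}\le\sqrt{\tau_t(2+6\tau_t)}. \tag{3}$$

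**Proof:** The first claim is Lemma 1 with $U=\rho=1$. Suppose $\Phi_t\le3$. Then $\alpha_t\le3\nu$. Inequality (2) follows from $e^u\le1+u+u^2$ for $|u|\le1$, because $\alpha_t\Gamma_t=\Delta s_t^2$ and $\alpha_t^2=\nu\Delta s_t^2$.

For large $m$, the right side of (2) is at most $4\Delta$, and it is negative when $\Phi_t\ge2$. So $\Phi_{t+1}\le3$, which completes the induction. Summing (2) and applying the Cauchy–Schwarz inequality gives (3). ■

### 2.3 From Training Margins to Test Margins

Ensembles of length of order $1/\lambda$ can fit arbitrary labels, so ordinary uniform convergence fails for them. We need a replacement that accounts for memorization. Call an ensemble *$C$-tame* if $\lambda|f|_1\le C$ and $\langle(-yf)_+\rangle\le C$.

**Lemma 3** *Let $V\ge0$ be balanced with $v=\|V\|>0$, and put $T_j=\langle V,yz_j\rangle/(\lambda v)$. Uniformly over all differences $f=g+w\cdot z$ of two $C$-tame ensembles,*
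$$\|w\|_2=O_P(1),\qquad \langle V,yg\rangle=o_P(1),\qquad \lambda\sum_j|w_j|\,(|T_j|-1)_+=o_P(1).$$
*In particular, $\langle V,yf\rangle\le\lambda v|f|_1+o_P(1)$.*

**Proof:** The existence of $V$ implies $E\bar\eta>0$. For tame $f$, the Rademacher bound gives $E(-yf)_+=O_P(1)$ uniformly. By the symmetry of $w\cdot z$ and Khintchine's inequality,
$$E(-yf)_+\ge E[\bar\eta\,|f|]\ge E\bar\eta\cdot\|w\|_2/\sqrt3 .$$
This proves the first claim. The second holds because $V$ is balanced and $\mathcal G$ has complexity $o(\lambda)$.

Fix $\kappa>0$ and condition on triples with $\langle V^2\rangle\le(1+\kappa)v^2$. Hoeffding's inequality gives $P(a|T_j|>u)\le2e^{-u^2/(2+2\kappa)}$. So the mean of $\sum_ja^2(|T_j|-1-\kappa)_+^2$ is at most $4(1+\kappa)\,p\,e^{-(1+\kappa)a^2/2}=o(m)$. By Cauchy–Schwarz,
$$\lambda\sum_j|w_j|(|T_j|-1)_+\le2C\kappa+\|w\|_2\cdot o_P(1).$$
Since $\kappa$ is arbitrary, the third claim follows. ■

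Let $\psi(u)=\min(1,u_+)$. The next lemma concerns an ensemble whose parts nearly attain the bound of Lemma 3. It identifies the share of the training margin that is lost at testing.

**Lemma 4** *For all $C$ and $\varepsilon>0$ there is $\delta>0$, depending only on $C$ and $\varepsilon$, with the following property. Fix balanced functions $V^1,\dots,V^n\ge0$ with $v_k=\|V^k\|\le C$, and a bounded function $\mu(x,c,y)$. W.h.p.,*
$$E\,\psi\Big(\mu-\sum_kq_kV^k-yf\Big)\le\langle\psi(\mu-yf)\rangle+\varepsilon$$
*for all $f=f^1+\dots+f^n$ and $q_k\ge0$ such that each $f^k$ is a difference of two $C$-tame ensembles, $\sum q_k\le C$, and*
$$\sum_k\big(\lambda|f^k|_1-q_kv_k\big)_+\le\delta,\qquad \sum_k\big(q_kv_k^2-\langle V^k,yf^k\rangle\big)\le\delta. \tag{4}$$

**Proof:** Put $\varepsilon_1=\varepsilon/14$ and $B=C^2+1$. We take $\delta=\kappa^3$, with $\kappa$ small in terms of $C$ and $\varepsilon$. Then $\lambda\sum|f^k|_1\le B$. Write $f=g+w\cdot z$, and let $w_{jk}$ be the coefficient of $z_j$ in $f^k$.

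*Step 1: most coefficients are aligned.* Call $(j,k)$ *aligned* if $v_k\ge\kappa$ and
$$\operatorname{sign}(w_{jk})\,\langle V^k,yz_j\rangle\ge(1-\kappa)\lambda v_k .$$
Let $u_k=\lambda\sum|w_{jk}|$, summed over the $j$ for which $(j,k)$ is not aligned. By (4), the indices with $v_k<\kappa$ have total $u_k$ at most $C\kappa+\delta$. For every $k$, Lemma 3 gives
$$\langle V^k,yf^k\rangle\le\lambda v_k|f^k|_1-\kappa^2u_k\mathbf 1[v_k\ge\kappa]+o_P(1).$$
Sum this over $k$ and use (4). The other indices then have total $u_k$ at most $(C+1)\kappa+o_P(1)$. So w.h.p. $\sum u_k\le(2C+3)\kappa$.

*Step 2: rounding.* We sparsify at random, following Maurey's method as used in [12]. Round each $w_{jk}$, independently and without bias, to an adjacent multiple $\tilde w_{jk}$ of the unit $\varrho=\varepsilon_1^2\lambda/B$. The variances sum to at most $\varrho\sum|w_{jk}|\le\varepsilon_1^2$. Put $\tilde w_j=\sum_k\tilde w_{jk}$. By Markov's inequality, some rounding satisfies all four of
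$$\langle|(\tilde w-w)\cdot z|\rangle\le5\varepsilon_1,\qquad \|\tilde w-w\|_2\le5\varepsilon_1,$$
$$\lambda\sum_{\text{not aligned}}|\tilde w_{jk}|\le5(2C+3)\kappa,\qquad \sum_k\Big|\sum_j\big(|\tilde w_{jk}|-|w_{jk}|\big)\Big|\le5n\varepsilon_1 .$$
Mark its nonzero aligned entries.

A *pattern* is an array of multiples of $\varrho$, with marks on some nonzero entries having $v_k\ge\kappa$, such that:

- it has at most $K=2B^2m/(\varepsilon_1^2a^2)=o(m)$ units in all;
- its unmarked entries have $\lambda\sum|\tilde w_{jk}|\le5(2C+3)\kappa$, so there are at most $C'\kappa m/a^2$ of them, where $C'$ depends only on $C$ and $\varepsilon$;
- if it has a mark, then $\|\tilde w\|_2\le\lambda^{-1/4}$.

W.h.p. every array obtained by the rounding above is a pattern. The last condition comes from Lemma 3.

For a pattern, put $\tilde\xi=\lambda\sum_{\text{marked}}|\tilde w_{jk}|\,V^k/v_k$. Call the pattern *bad* for the sample if all its marked entries are aligned and
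$$\sup_{\lambda|g|_1\le B}\Big(E\psi(\mu-\tilde\xi-yg-y\tilde w\cdot z)-\langle\psi(\mu-yg-y\tilde w\cdot z)\rangle\Big)>2\varepsilon_1 .$$
By (4), our rounding has $\|(\tilde\xi-\sum q_kV^k)_+\|\le\delta+o(1)$. The function $\psi$ is nondecreasing and 1-Lipschitz. So if no pattern is bad, the lemma holds with error $12\varepsilon_1+\delta+o(1)\le\varepsilon$.

*Step 3: one pattern.* Fix a pattern. Let $J$ be the set of columns $j$ with a mark, and let $l=|J|$. For $j\in J$, summing over its marked entries, put
$$U_j=\sum_k\tilde w_{jk}\frac{V^k}{v_k}\Big/\sum_k|\tilde w_{jk}| .$$
Then $\|U_j\|\le1$. We work on the event that $\langle(V^k)^2\rangle\le(1+\kappa)v_k^2$ for all $k$. This event holds w.h.p., and it implies $\langle U_j^2\rangle\le1+\kappa$. If the pattern is bad, then also $\langle U_j,yz_j\rangle\ge(1-\kappa)\lambda$.

Define a distribution $Q$ on examples as follows. Keep the law of $(x,c,y)$. Given these, let the $z_j$ be independent, with density $e^{\lambda yU_jz_j}/\cosh(\lambda U_j)$ for $j\in J$ and uniform otherwise. On a sample for which the pattern is bad,
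$$\frac{dP^m}{dQ^m}\le\exp\Big(la^2\Big[\frac{1+\kappa}2-(1-\kappa)\Big]\Big)=e^{-(1-3\kappa)\,la^2/2}. \tag{5}$$

To draw $z$ from $Q$, start from a uniform $z^0$. For each $j\in J$, replace its coordinate by $\operatorname{sign}(yU_j)$ with probability $|\tanh(\lambda U_j)|$. Given $(x,c,y)$, the difference $y\tilde w\cdot(z-z^0)$ has variance $O(\lambda^{1/2})$. Its mean is
$$\sum_{j\in J}\tilde w_j\tanh(\lambda U_j)\le\tilde\xi+\lambda\sum_{\text{unmarked},\ j\in J}|\tilde w_{jk}|\,|U_j| .$$
The last term has $L^2$ norm at most $5(2C+3)\kappa\le\varepsilon_1/2$. Hence, uniformly in $g$ and the pattern,
$$E\psi(\mu-\tilde\xi-yg-y\tilde w\cdot z)\le E_Q\psi(\mu-yg-y\tilde w\cdot z)+\varepsilon_1/2+o(1).$$

So for a bad pattern, the supremum over $g$ of the $Q$-expectation minus the sample average exceeds $3\varepsilon_1/2-o(1)$. Under $Q^m$ this supremum has mean at most $(2B/\lambda)\cdot o(\lambda)=o(1)$. By McDiarmid's inequality and (5), the pattern is bad with probability at most
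$$\exp\big(-(1-3\kappa)\,la^2/2-2\varepsilon_1^2m\big).$$

*Step 4: all patterns.* A pattern with $|J|=l$ uses $l'\le\min(K,\ l+C'\kappa m/a^2)$ columns. These can be chosen in at most $(ep/l')^{l'}\le e^{l'a^2/2+o(m)}$ ways. Since $n$ is fixed, the units, signs and marks can be placed in $e^{O(K)}=e^{o(m)}$ ways. So the probability that some pattern is bad is at most
$$\exp\big(\tfrac32\kappa Ka^2+\tfrac12C'\kappa m-2\varepsilon_1^2m+o(m)\big).$$
Since $Ka^2=2B^2m/\varepsilon_1^2$, this tends to 0 when $\kappa$ is small. ■

### 2.4 The Boosting Trajectory

We now define the limit. Let $A_\pm(x)=E[\omega\mathbf 1[y=\pm1]\mid x]$. Where $\bar\eta(x)>0$, start from
$$g_0=\tfrac12\ln(A_+/A_-),\qquad V_0=\omega e^{-yg_0},$$
and let the weight $V_\tau(x,c,y)$ and the score $g_\tau(x)$ solve
$$\partial_\tau\ln V=\ell:=b-V-y\,\partial_\tau g,\qquad \partial_\tau g=\frac{E[yV(b-V)\mid x]}{E[V\mid x]}. \tag{6}$$
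The term $-V$ is memorization, and the term $b$ comes from $\beta$. With $\xi_\tau=\int_0^\tau V$, we have $V_\tau=\omega e^{\tau b-\xi_\tau-yg_\tau}$. Where $\bar\eta(x)=0$, put $V_\tau=0$ and $g_\tau=\pm\infty$, with the sign of the certain label.

Let $\mathcal X_\vartheta=\{x:\bar\eta(x)\ge\vartheta\}$ and $M_\vartheta=\max(3,(\omega_0\vartheta)^{-1/2})$.

**Lemma 5** *System (6) has a unique solution for all $\tau\ge0$. It satisfies $E[yV_\tau\mid x]=0$ and $\|V_\tau\|\le3$. On $\mathcal X_\vartheta$ and on bounded time intervals, $V$ and $\ell$ are uniformly bounded and uniformly Lipschitz in $\tau$. Moreover $\ell_\tau\le\bar\ell(\tau)$ on $\mathcal X_\vartheta$, where $\bar\ell\ge0$ and*
$$\int_0^\tau\bar\ell\le3\tau+\ln M_\vartheta .$$

**Proof:** On $\mathcal X_\vartheta$, regard (6) as an equation for $\ln V$ in the space of bounded measurable functions. Its right side is Lipschitz on bounded sets, so a unique local solution exists. The formula for $\partial_\tau g$ gives $E[yV\ell\mid x]=0$. Hence $V$ stays balanced.

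Let $M=\sup V_\tau$. By balance, $\partial_\tau g$ is half the difference of two weighted averages of $b-V\in[-M,1]$. So $|\partial_\tau g|\le(1+M)/2$ and $\ell\le(3+M)/2-V$. The upper right derivative of $M$ is therefore at most $M(3-M)/2$.

Since $V_0\le M_\vartheta$, we get $M\le\bar M$, where $\bar M\ge3$ solves $\bar M'=\bar M(3-\bar M)/2$ with $\bar M(0)=M_\vartheta$. This bounds $|\ell|$, which gives global existence and the Lipschitz claims. Take $\bar\ell=(3+\bar M)/2=3-(\ln\bar M)'$.

Finally, $E[V_0^2\mid x]\le A_++A_-\le1$ and $\partial_\tau E[(V-b)^2\mid x]=-2E[V\ell^2\mid x]\le0$. So $\|V_\tau\|\le3$. ■

**Theorem 1** *Assume (A1)–(A3). Fix $\omega$, $b$, $\tau^*<\infty$ and $\varepsilon>0$. There are $T_0$ and $\nu_0>0$ such that, for each $\nu\le\nu_0$, w.h.p.*
$$E\,\big|\tanh f_t(x,z)-\tanh g_{\tau_t}(x)\big|\le\varepsilon\qquad\text{for all }t\ge T_0/\nu\text{ with }\tau_t\le\tau^* .$$

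**Proof:** We view boosting as mirror descent on the weights [7], and compare $W_t$ with $V_{\tau_t}$ by the relative entropy method [20].

Let $\pi_\vartheta=P(0<\bar\eta<\vartheta)$, which tends to 0 with $\vartheta$. Within this proof, set $V$, $\ell$ and $\xi$ to zero outside $\mathcal X_\vartheta$. Cut $[0,\tau^*]$ into $n$ equal windows. Let $V^k$ and $\ell^k$ be the values at the left end of window $k$, and let $v_k=\|V^k\|$. For a round $t$, the index $k=k(t)$ is the window containing $\tau_t$. Constants in $O_\vartheta(\cdot)$ do not depend on $n$, $\nu$, $m$ or $t$.

Let $\mathrm{KL}(V,W)=\langle V\ln(V/W)-V+W\rangle$. Each term of this average is at least $(\sqrt V-\sqrt W)^2$. Put $t_0=\lceil T_0/\nu\rceil$ and
$$K_t=\mathrm{KL}(V_{\tau_t},W_t),\qquad d_t=\alpha_t\big(\lambda v_k-\langle V^k,yh_t\rangle\big).$$

*Step 1: the burn-in.* Here $\tau_{t_0}\to0$. By (3), $\sum_{t<t_0}\nu\Gamma_t^2\le3$, and $|f_t|_1\le\sqrt{3\nu t}$ for $t\le t_0$. Comparison with the harmonic series gives a round $t\in[1/\nu,t_0)$ with $\nu t\,\Gamma_t^2\le3/\ln(T_0/2)$. For any $g^\circ$ in the span of $\mathcal G$, convexity gives
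$$\Phi_t\le\langle\omega e^{\tau_tb-yg^\circ}\rangle+\Gamma_t\big(|f_t|_1+|g^\circ|_1\big).$$
The last term tends to 0 as $T_0\to\infty$, uniformly in $\nu$ and $m$. By richness, $E\,\omega e^{-yg^\circ}$ can be brought arbitrarily close to $2E\sqrt{A_+A_-}$. This is at most $EV_0+2\sqrt\vartheta\,\pi_\vartheta$. Also $\Phi_{t_0}\le\Phi_t+o(1)$ by (2).

On $\mathcal X_\vartheta$ we have $\ln(V/W)=yf-yg-\xi$. At round $t_0$, both $\langle V,yf\rangle$ and $\langle V,yg\rangle$ are $o_P(1)$, by (1) and by balance. Since $\xi\ge0$,
$$K_{t_0}\le2\sqrt\vartheta\,\pi_\vartheta+e_0+o_P(1), \tag{7}$$
where $e_0\to0$ as $T_0\to\infty$.

*Step 2: one round.* First move $V$ while holding $W_t$ fixed. We have
$$\partial_\tau\mathrm{KL}(V_\tau,W_t)=\langle\ell V,\ln(V/W_t)\rangle\le\bar\ell\;\mathrm{KL}(V_\tau,W_t)+\langle\ell,V-W_t\rangle .$$
Then move $W$. This changes the divergence by $\langle V_{\tau_{t+1}},\alpha_tyh_t-\Delta b\rangle+\Phi_{t+1}-\Phi_t$.

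Replace $V$ and $\ell$ by $V^k$ and $\ell^k$, using Lemma 5 and $\Phi_t\le3$. For the term containing $h_t$, apply (1) to the $O(m)$ functions $V_{\tau_{t+1}}-V^k$. With $L_t=\int_{\tau_t}^{\tau_{t+1}}\bar\ell$, inequality (2) now gives
$$\begin{aligned}K_{t+1}\le{}&e^{L_t}K_t+\Delta\langle b-\ell^k,W_t-V^k\rangle-\Delta s_t^2+\Delta s_tv_k-d_t\\&+\Delta(1+s_t^2)\big(6\nu+O_\vartheta(1/n)+o(1)\big).\end{aligned}$$

On $\mathcal X_\vartheta$ we have $b-\ell^k=V^k+y\,\partial_\tau g$. By balance, $\langle b-\ell^k,V^k\rangle=v_k^2+o_P(1)$. Outside $\mathcal X_\vartheta$, let $y^*(x)$ be the more likely label. There
$$b-\ell^k=b\le yy^*+2\cdot\mathbf 1[y\ne y^*].$$
Also $P(x\notin\mathcal X_\vartheta,\ y\ne y^*)\le\vartheta\pi_\vartheta$. So Lemma 1 gives
$$\langle b-\ell^k,W_t\rangle\le s_t\big(v_k+2\sqrt{\vartheta\pi_\vartheta}+o_P(1)\big).$$
The main terms combine into a square:
$$K_{t+1}+\Delta(s_t-v_k)^2+d_t\le e^{L_t}K_t+\Delta(1+s_t^2)\,e_1, \tag{8}$$
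where $e_1=2\sqrt{\vartheta\pi_\vartheta}+6\nu+O_\vartheta(1/n)+o_P(1)$, uniformly in $t$.

*Step 3: summation.* Fix a round $t$ in the stated range. Let $f^k$ be the sum of $\alpha_{t'}h_{t'}$ over the rounds $t'<t$ in window $k$. Let $q_k$ be $\Delta$ times the number of these rounds.

The iterates are $C$-tame, by (3) and because $(-yf_t)_+\le W_t/\omega_0$. Here $C\ge\max(3,\tau^*)$ depends only on $\tau^*$ and $\omega_0$. Each $f^k$ is a difference of two iterates. So Lemma 3 gives $\sum_{t'<t}d_{t'}\ge-o_P(1)$, uniformly in $t$. The rounds before $t_0$ contribute only $o_P(1)$ to this sum and to the sums in (4).

Sum (8) from $t_0$, and use (3), (7) and the discrete Gronwall inequality. Each of
$$K_t,\qquad\sum_{t_0\le t'<t}\Delta(s_{t'}-v_{k(t')})^2,\qquad\sum_{t_0\le t'<t}d_{t'} \tag{9}$$
is then at most
$$M_\vartheta\,e^{3\tau^*}\big(2\sqrt\vartheta\,\pi_\vartheta+e_0+(2+7\tau^*)\,e_1+o_P(1)\big).$$
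Since $M_\vartheta=O(\vartheta^{-1/2})$, the terms containing $\pi_\vartheta$ vanish as $\vartheta\to0$. So for any $\delta'>0$ we can make all three quantities in (9) at most $\delta'$ w.h.p. We first take $\vartheta$ small, then $T_0$ and $n$ large, and $\nu$ small.

By Cauchy–Schwarz, the two sums in (4) are then at most $\sqrt{\tau^*\delta'}+o_P(1)$ and $\delta'+3\sqrt{\tau^*\delta'}+o_P(1)$.

*Step 4: test margins.* For $\varepsilon_2>0$ put $\mu_\tau=\tau b+\ln\omega-\ln(V_\tau+\varepsilon_2)$. On the sample, at $\tau=\tau_t$,
$$\mu_\tau-yf_t=\ln\frac{W_t}{V_\tau+\varepsilon_2}\le\frac{2\,|\sqrt{W_t}-\sqrt{V_\tau}|}{\sqrt{\varepsilon_2}} .$$
So $\langle\psi(\mu_\tau-yf_t)\rangle\le2\sqrt{\delta'/\varepsilon_2}$.

Apply Lemma 4 with accuracy $\varepsilon_2$ to the $n$ values of $\mu_\tau$ at the left ends of the windows. Its $\delta$ does not depend on $\vartheta$ or $n$, so $\delta'$ can be chosen before them. For large $n$, these values approximate $\mu_\tau$ uniformly, and $\sum q_kV^k$ approximates $\xi_\tau$ uniformly. With $\delta'$ small enough, we obtain
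$$E\psi(\mu_\tau-\xi_\tau-yf_t)\le3\varepsilon_2 .$$

Outside an event of probability $\pi_\vartheta$,
$$\mu_\tau-\xi_\tau=-\ln\big(e^{-yg_\tau}+\varepsilon_2e^{\xi_\tau-\tau b}/\omega\big).$$
The map $u\mapsto\tanh(-\ln u)$ is 2-Lipschitz on $[0,\infty)$. Therefore
$$D:=E\,(y\tanh g_\tau-y\tanh f_t)_+\le6\varepsilon_2+2E\min\big(1,\varepsilon_2e^{\xi_\tau}/\omega_0\big)+2\pi_\vartheta .$$
Since $\|\xi_\tau\|\le3\tau^*$, the middle term tends to 0 with $\varepsilon_2$, uniformly in $\vartheta$ and $\tau$. So $D$ can be made arbitrarily small.

Finally, for any $\vartheta'\le1/2$,
$$E|\tanh f_t-\tanh g_\tau|\le D/\vartheta'+2\pi_{\vartheta'} .$$
Indeed, both labels have probability at least $\vartheta'$ on $\mathcal X_{\vartheta'}$, and $y\tanh g_\tau=1$ where $\bar\eta=0$. Choose $\vartheta'$, then $\varepsilon_2$, then $\delta'$, and then the constants of Step 3. ■

### 2.5 Test Misclassification Cost Upper Bound

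Theorem 1 covers bounded values of $\tau$. The remaining rounds need a margin argument.

Let $\theta(c,y)\in[0,1]$ and $\gamma_\theta(x)=E[y\theta\mid x]$. The function $u\mapsto E[y(\theta-yu)_+\mid x]$ is nonincreasing and 1-Lipschitz, and it has a zero in $[-1,1]$. Let $g^*(x)$ be the least such zero, and put $r=(\theta-yg^*)_+$. Then $r$ is balanced, $0\le r\le2$, and $\|r\|^2=E[r\theta]\le1$. Since $\theta\le yg^*+r$, Lemma 1 gives
$$\langle W_t,\theta\rangle\le(\|r\|+o_P(1))\,s_t\qquad\text{for all }t. \tag{10}$$

**Lemma 6** *For every $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., every ensemble with $\lambda|f|_1\le\|r\|+\delta$ and $\langle(\theta-yf)_+\rangle\le\delta$ satisfies*
$$E\big[\,|\gamma_\theta|\,\mathbf 1[f\gamma_\theta\le0]\,\big]\le\varepsilon .$$

**Proof:** We have $\langle r,yf\rangle\ge\langle r,\theta\rangle-2\delta=\|r\|^2-2\delta-o_P(1)$. Apply Lemma 4 with $n=1$, $V^1=r$, $q_1=1$ and $\mu=\theta$. For small $\delta$ it gives
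$$E\psi\big(\min(\theta,yg^*)-yf\big)\le\varepsilon^2 .$$

Suppose $\gamma_\theta(x)>0\ge f(x,z)$. The Lipschitz property gives $g^*\ge\gamma_\theta$. The expectation of $\psi$ given $(x,z)$ is then at least $g^*E[\theta\mathbf 1[y=1]\mid x]\ge\gamma_\theta^2$. The other sign is symmetric. Now apply Cauchy–Schwarz. ■

Let $\operatorname{cost}(f)=E[c\,\mathbf 1[\operatorname{sign}f\ne y]]$. Let $\operatorname{cost}^*$ be the Bayes cost, which is the least cost of any classifier. With $\gamma=\gamma_c=E[yc\mid x]$,
$$\operatorname{cost}(f)-\operatorname{cost}^*\le E\big[\,|\gamma|\,\mathbf 1[f\gamma\le0]\,\big]. \tag{11}$$

**Theorem 2** *Assume (A1)–(A3), and run Figure 1 with $\omega=b=c$. For every $\varepsilon>0$ there are $T_0$ and $\nu_0>0$, independent of $m$, such that for each $\nu\le\nu_0$, w.h.p.*
$$\sup_{t\ge T_0/\nu}\operatorname{cost}(f_t)\le\operatorname{cost}^*+\varepsilon. \tag{12}$$
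*Moreover, w.h.p. the training cost is zero whenever $\tau_t>\ln(3m/c_0)/c_0$.*

**Proof:** *Late rounds.* Take $\theta=c$, and let $\delta$ come from Lemma 6. Let $\bar s$ be the average of $s_0,\dots,s_{t-1}$. Summing (2), and using (10) and Jensen's inequality, gives
$$(1-6\nu)\,\bar s^2\le1/\tau_t+(\|r\|+o_P(1))\,\bar s+6\Delta .$$
Hence $\lambda|f_t/\tau_t|_1\le\bar s\le\|r\|+\delta$ for all $\tau_t\ge\tau^*$, if $\tau^*$ is large and $\nu$ is small. Also
$$\langle(c-yf_t/\tau_t)_+\rangle\le\langle e^{\tau_tc-yf_t}\rangle/\tau_t\le3/(c_0\tau^*)\le\delta .$$
Lemma 6 and (11) prove (12) for these rounds.

*Earlier rounds.* Fix $x$ with $\bar\eta(x)>0$ and $\gamma(x)>0$, so that $g_0(x)>0$. Put $u=y\ln(c/V)$, a function of $(\tau,c,y)$. Then $u=g_0$ at $\tau=0$, and
$$\partial_\tau u=\partial_\tau g-y(c-V),\qquad y(c-V)=cy(1-e^{-yu}).$$
The last expression has the sign of $u$. On bounded time intervals its absolute value is at most $L|u|$ for some constant $L$.

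While $u\ge0$ for all $(c,y)$, equation (6) gives $\partial_\tau g\ge0$, and so $\partial_\tau u\ge-Lu$. Thus $\inf u$ never reaches zero, and $g_\tau\ge g_0$ for all $\tau$. It follows that
$$\tanh g_\tau\ge\tanh g_0=\gamma/E[c\mid x]\ge\gamma .$$

The case $\gamma<0$ is symmetric, and the case $\bar\eta=0$ is immediate. So $f_t\gamma\le0$ implies $|\tanh f_t-\tanh g_{\tau_t}|\ge|\gamma|$. Theorem 1 and (11) prove (12) for $\tau_t\le\tau^*$.

The last claim follows from $W_t(i)\le m\Phi_t\le3m$. ■

When all costs are equal, $\beta$ is constant and does not affect the normalized weights. Theorem 2 then says that, in this setting, AdaBoost with these step sizes overfits at no round, even after it has fitted every noisy label.

### 2.6 Choosing β

The trajectory also shows that there is no freedom in the choice of the updating rule.

**Theorem 3** *A pair $(\omega,b)$ as in Section 2.1 has the guarantee (12) for every distribution satisfying (A1)–(A3) if and only if $\omega=b=\kappa c$ for some constant $\kappa>0$.*

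**Proof:** Such a pair gives the run of Theorem 2 with learning rate $\kappa\nu$.

For the converse, put all the mass at one point $x$. Give probability $q$ to $(c,+1)$ and probability $1-q$ to $(c',-1)$. The Bayes label changes at the value $q^*$ with $q^*c=(1-q^*)c'$.

Suppose that $g_\tau\ne0$ at $q^*$ for some $\tau$. By continuity we may take $\tau>0$. The solution of (6) is continuous in $q$. So at some nearby $q$, the sign of $g_\tau$ is opposite to the Bayes label. Theorem 1 then shows that, for all small $\nu$, round $\lfloor\tau/\Delta\rfloor$ has excess cost at least $|\gamma|/2$ w.h.p. This contradicts (12). Hence $g_\tau=0$ for all $\tau$ at $q^*$.

Each weight now solves $\partial_\tau\ln V=b(c,y)-V$ with $V_0=\omega(c,y)$. This equation does not involve the other atom. Balance says that $V_\tau(c,+1)/c=V_\tau(c',-1)/c'$. As $c$ and $c'$ are arbitrary, $V_\tau(c,y)=c\,\varphi(\tau)$ for a single function $\varphi$. Thus
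$$\varphi'/\varphi=b(c,y)-c\,\varphi\qquad\text{for all }c,\ y,\ \tau .$$
Subtracting the equations for two different costs shows that $\varphi$ is a constant $\kappa$. Then $\omega=\kappa c$ and $b=\kappa c$. ■

In particular, keep $\omega=c$ and replace the 2 in $(p/m)^{2\nu c/m}$ by any other nonnegative constant. The resulting rule fails on some distribution at some round.

## 3 Comparison with AdaBoost

### 3.1 Costs in the Initial Weights Only

The baseline in [6] is AdaBoost started from weights proportional to cost. Its small-step version is the case $\omega=c$, $b=0$. By Theorem 1, it is nearly optimal just after the burn-in, since $g_0$ has the sign of $\gamma$. This does not last.

**Theorem 4** *Assume (A1)–(A3), and run Figure 1 with $b=0$ and any $\omega$ as in Section 2.1. For every $\varepsilon>0$ there are $\tau^*$ and $\nu_0>0$ such that, for each $\nu\le\nu_0$, w.h.p.*
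$$E\big[\,|2\eta-1|\,\mathbf 1[(2\eta-1)f_t\le0]\,\big]\le\varepsilon\qquad\text{for all }t\text{ with }\tau_t\ge\tau^* .$$

**Proof:** Take $\theta=1$, so that $\gamma_\theta=2\eta-1$. Let $\delta$ come from Lemma 6. With $b=0$, the expansion in Lemma 2 gives, by induction,
$$\Phi_{t+1}\le\Phi_t-(1-\nu)\alpha_t\Gamma_t\le1 .$$

Put $R_t=-\ln\Phi_t$. By (10), w.h.p.
$$R_{t+1}-R_t\ge(1-\nu)\,\lambda\alpha_t/(\|r\|+\delta/2).$$
So $\lambda|f_t/R_t|_1\le\|r\|+\delta$ for small $\nu$.

Since $s_t\ge0.9\,\Phi_t$, we also have $1/\Phi_{t+1}\ge1/\Phi_t+\Delta/2$. Thus $R_t\ge\ln(1+\tau_t/2)$. For $\tau_t\ge\tau^*$ with $\tau^*$ large,
$$\langle(1-yf_t/R_t)_+\rangle\le\langle e^{R_t-yf_t}\rangle/R_t\le1/(\omega_0R_t)\le\delta .$$
Apply Lemma 6 to $f_t/R_t$. ■

So wherever $\eta\ne1/2$, the late classifier tends to the more likely label, whatever the costs.

### 3.2 Example

Consider one type of transaction, of which a quarter are frauds. A missed fraud costs 1 and a false alarm costs $1/9$. Flagging every transaction has expected cost $1/12$, which is optimal. Flagging none has expected cost $1/4$.

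With $\omega=c$, the limiting score starts at $g_0=\frac12\ln3$, so the transactions are flagged. For $b=0$, system (6) has the solution
$$g_\tau=\frac12\ln\frac{3}{1+2\tau/(3\sqrt3)} .$$
The sign changes at $\tau=3\sqrt3$. So after about $2.6\,m/(\nu\ln(p/m))$ rounds, small-step AdaBoost stops flagging and its test cost triples. For $b=c$, the proof of Theorem 2 gives $g_\tau\ge\frac12\ln3$ for all $\tau$, and the test cost stays near $1/12$ at every later round.

## 4 Conclusion

AdaCost asked whether costs belong in the weight updating rule. For small-step greedy boosting with many irrelevant Boolean features, we have shown that they do. Memorization erases costs that are placed only in the initial weights. The factor $(p/m)^{2\nu c/m}$ prevents this at every round after the burn-in, and it is the only choice in our family that does, up to scaling.

Our results are asymptotic and give no rates, and we report no experiments. They use independent fair coins as the irrelevant features, and a weak learner that returns a best hypothesis. They do not cover the step size and constants used in [6], or weak hypotheses that mix relevant and irrelevant features. Other weak learners may memorize at other rates, and finding the matching $\beta$ for them remains open.

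## References

[1] P. Bartlett and M. Traskin. (2007). AdaBoost is consistent. *JMLR*, 8.

[2] D. Barzilai and O. Shamir. (2026). Benign overfitting for general norms and distributions. arXiv:2609.33675.

[3] S. Boucheron, G. Lugosi and P. Massart. (2013). *Concentration Inequalities*. Oxford University Press.

[4] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran and M. Thiessen. (2024). Of dice and games: A theory of generalized boosting. arXiv:2412.08012.

[5] J. Byrd and Z. Lipton. (2019). What is the effect of importance weighting in deep learning? In *ICML*.

[6] W. Fan, S. Stolfo, J. Zhang and P. Chan. (1999). AdaCost: Misclassification cost-sensitive boosting. In *ICML*.

[7] R. Freund, P. Grigas and R. Mazumder. (2013). AdaBoost and forward stagewise regression are first-order convex optimization methods. arXiv:1307.1192.

[8] G. Kini, O. Paraskevas, S. Oymak and C. Thrampoulidis. (2021). Label-imbalanced and group-sensitive classification under overparameterization. In *NeurIPS*.

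[9] A. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 195.

[10] D. Mease, A. Wyner and A. Buja. (2007). Boosted classification trees and class probability/quantile estimation. *JMLR*, 8.

[11] N. Nikolaou, N. Edakunni, M. Kull, P. Flach and G. Brown. (2016). Cost-sensitive boosting algorithms: Do we really need them? *Machine Learning*, 104.

[12] R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. (1998). Boosting the margin. *Annals of Statistics*, 26.

[13] O. Shamir. (2022). The implicit bias of benign overfitting. In *COLT*.

[14] S. Stojanovic, K. Donhauser and F. Yang. (2022). Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783.

[15] Y. Su, J. Li and Y. Liu. (2026). When does $\ell_2$-boosting overfit benignly? arXiv:2605.06314.

[16] M. Telgarsky. (2013). Margins, shrinkage, and boosting. In *ICML*.

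[17] R. Vershynin. (2018). *High-Dimensional Probability*. Cambridge University Press.

[18] P. Viola and M. Jones. (2001). Fast and robust classification using asymmetric AdaBoost and a detector cascade. In *NIPS*.

[19] K. A. Wang, N. Chatterji, S. Haque and T. Hashimoto. (2021). Is importance weighting incompatible with interpolating classifiers? arXiv:2112.12986.

[20] H.-T. Yau. (1991). Relative entropy and hydrodynamics of Ginzburg–Landau models. *Letters in Mathematical Physics*, 22.

[21] T. Zhang and B. Yu. (2005). Boosting with early stopping: Convergence and consistency. *Annals of Statistics*, 33.

[22] L. Zhou, Z. Dai, F. Koehler and N. Srebro. (2023). Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188.

[23] Small steps or many trees? An exact theory of boosting in high dimensions. (2026). arXiv:2612.10720.
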